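# A Short Proof of Cubic Convergence of a Two-step Gauss-Newton Method under a Lipschitz Generalized Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the cubic convergence theorem of Peng and Tang for their two-step Gauss-Newton method (TS-GNM). Suppose that the iterates have an accumulation point at which the function is semismooth and its generalized Jacobian is nonsingular and locally Lipschitz continuous. We show that the generalized Jacobian at this point is a single matrix. The cubic rate then follows by applying one contraction estimate twice. The proof needs neither strong semismoothness nor the global assumptions of the original theorem, and it quotes only the upper semicontinuity and the mean value theorem of the generalized Jacobian. We also recover the global, superlinear and quadratic convergence results under their original hypotheses.

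*Mathematics subject classification:* 65H10, 49J52, 90C33.

*Key words:* Nonsmooth equations, Gauss-Newton method, Generalized Jacobian, Cubic convergence, Absolute value equations.

## 1. Introduction

Complementarity problems and variational inequalities lead, as described by Pang and Qi [7], to systems
$$F(x)=0, \tag{1.1}$$
where $F:\mathbf R^n\to\mathbf R^n$ is locally Lipschitz continuous. Qi and Sun [9] proved that Newton's method, with the derivative replaced by an element of the Clarke generalized Jacobian $\partial F$, converges quadratically near a solution at which $F$ is strongly semismooth and $\partial F$ is nonsingular.

For smooth equations, a higher order can be reached by using one matrix for several steps. This idea goes back to Shamanskii [10]. Fan [2, 3] developed it for the Levenberg-Marquardt method under a local error bound, a setting that permits singular Jacobians and is not considered here. Zhou [12] globalized the two-step version by a second-order line search.

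Recently, Peng and Tang [8] introduced TS-GNM for (1.1). Their main result [8, Theorem 4.2] gives cubic convergence to an accumulation point $x^*$ of the iterates under four hypotheses:

- (H1) $F$ is semismooth on $\mathbf R^n$, and each $F_i$ is continuously differentiable outside its zero set.
- (H2) Every matrix in $\partial F(x^*)$ is nonsingular.
- (H3) $F$ is strongly semismooth at $x^*$.
- (H4) $\partial F$ is Lipschitz continuous near $x^*$.

Their proof rests on four quoted lemmas. It bounds the two search directions separately, establishes quadratic convergence, and then refines the estimate with an auxiliary Jacobian element at the intermediate point.

In this paper, we prove the theorem from (H2), (H4) and semismoothness at $x^*$ alone. The simplification comes from observing that these hypotheses force $\partial F(x^*)=\{J\}$ for one matrix $J$. Consequently, the matrix $H_k$ used in both steps equals $J^{-1}+O(\|x_k-x^*\|)$, and each step multiplies the error by a factor $O(\|x_k-x^*\|)$. No separate local estimates of the directions are needed, and the quadratic theorem is bypassed.

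The ingredients are classical. The contraction estimate is the one used for the chord and Shamanskii methods [5, 10]. The line search is treated by the usual rejected-step argument, as in [8], with a summable tolerance of the kind used by Li and Fukushima [6]. The singleton property is a direct consequence of the description of directional derivatives of semismooth maps in [9]; see Gfrerer and Outrata [4] for related almost-everywhere results. Our contribution is the reduction of the theorem to these elementary facts.

Section 2 recalls the method. Section 3 treats stationarity, and Section 4 treats the rates. The main result is Theorem 4.2, whose proof uses Theorem 3.1 and Lemmas 4.1 and 4.2. Section 5 applies it to the absolute value equation, and Section 6 contains concluding remarks.

## 2. The Two-step Gauss-Newton Method

We use the Euclidean norm and its induced matrix norm, and write $\mathbf B$ for the closed unit ball of matrices. The set $\partial F(x)$ is the convex hull of all limits of Jacobians $F'(y)$ as $y\to x$ through points of differentiability. The following standard facts are the only results that we quote.

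**Proposition 2.1** ([1, Propositions 2.6.2 and 2.6.5]). *Let $F$ be locally Lipschitz continuous.*

*(a) The set $\partial F(x)$ is nonempty, convex and compact. For each $\varepsilon>0$, we have $\partial F(y)\subset\partial F(x)+\varepsilon\mathbf B$ for all $y$ near $x$.*

*(b) For all $x,y$, there is a matrix $W(x,y)$ in the convex hull of $\bigcup_{u\in[x,y]}\partial F(u)$ such that*
$$F(y)-F(x)=W(x,y)(y-x). \tag{2.1}$$

Since $\partial F(x^*)+\varepsilon\mathbf B$ is convex, it follows that, for any point $x^*$ and uniformly in $V\in\partial F(x)$,
$$\operatorname{dist}(V,\partial F(x^*))\to0,\qquad \operatorname{dist}(W(x,y),\partial F(x^*))\to0\qquad\text{as }x,y\to x^*. \tag{2.2}$$

The function $F$ is *semismooth* at $x$ if it is directionally differentiable there and
$$F(y)-F(x)-V(y-x)=o(\|y-x\|)\qquad\text{as }y\to x,\ V\in\partial F(y).$$
It is *strongly semismooth* at $x$ if, in addition, this remainder is $O(\|y-x\|^2)$.

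Put $\psi(x)=\frac12\|F(x)\|^2$ and $\psi_k=\psi(x_k)$. In matrix notation, the method of [8] reads as follows.

**Algorithm 2.1 (TS-GNM).** Fix $\rho,\gamma\in(0,1)$, $p_1>0$, $p_2\ge1$, a positive summable sequence $\{\zeta_k\}$ and a point $x_0$. For $k=0,1,\dots$, perform these steps.

*Step 1.* Take $V_k\in\partial F(x_k)$. Stop if $V_k^\top F(x_k)=0$.

*Step 2.* Put
$$\lambda_k=p_1\|F(x_k)\|^{p_2},\qquad G_k=V_k^\top V_k+\lambda_kI,\qquad H_k=G_k^{-1}V_k^\top,$$
$$d_k=-H_kF(x_k),\qquad w_k=x_k+d_k,\qquad \hat d_k=-H_kF(w_k).$$

*Step 3.* Let $\alpha_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ for which
$$\psi(x_k+td_k+t^2\hat d_k)\le(1+\zeta_k)\psi_k-\gamma t^2\psi_k^2. \tag{2.3}$$

*Step 4.* Put $x_{k+1}=x_k+\alpha_kd_k+\alpha_k^2\hat d_k$.

**Remark 2.1.** If the method does not stop in Step 1, then $\lambda_k>0$ and $\zeta_k\psi_k>0$. Hence $G_k$ is positive definite and (2.3) holds for small $t$. As in [8], we assume throughout that the sequence $\{x_k\}$ is infinite.

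## 3. Global Convergence

The next theorem requires a condition only at the accumulation point. The condition holds trivially when $\partial F(x^*)$ is a singleton.

**Theorem 3.1.** *Let $x^*$ be an accumulation point of $\{x_k\}$. If $V^\top F(x^*)$ is the same vector $g$ for all $V\in\partial F(x^*)$, then $g=0$.*

*Proof.* Put $P_k=\prod_{j\ge k}(1+\zeta_j)\in[1,\infty)$. Multiplying (2.3), with $t=\alpha_k$, by $P_{k+1}$ gives
$$\gamma(\alpha_k\psi_k)^2\le P_k\psi_k-P_{k+1}\psi_{k+1}.$$
The right side telescopes, so $\alpha_k\psi_k\to0$.

Suppose $g\neq0$, and pass to a subsequence with $x_k\to x^*$. Since $F(x^*)\ne0$, we have $\alpha_k\to0$, and $\lambda_k$ has a positive limit. Thus $G_k$, $G_k^{-1}$, $d_k$ and $\hat d_k$ are bounded.

For large $k$, the trial value $t_k=\alpha_k/\rho$ fails (2.3). Put $y_k=x_k+t_kd_k+t_k^2\hat d_k$, so that $y_k\to x^*$. By (2.1),
$$-\gamma t_k\psi_k^2<\frac{\psi(y_k)-\psi(x_k)}{t_k}=h_k^\top(d_k+t_k\hat d_k),\qquad h_k:=W(x_k,y_k)^\top\,\frac{F(x_k)+F(y_k)}2 .$$
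By (2.2), both $h_k$ and $V_k^\top F(x_k)$ tend to $g$. Hence $d_k=-G_k^{-1}g+o(1)$, and the inequality becomes $g^\top G_k^{-1}g\le o(1)$. This contradicts $g^\top G_k^{-1}g\ge\|g\|^2/\|G_k\|$. □

The global result [8, Theorem 3.1] follows from the observation behind Ulbrich's lemma [11, Lemma 4.2]. It is not needed for the cubic rate.

**Corollary 3.1.** *Suppose that each $F_i$ is continuously differentiable outside its zero set. Then every accumulation point $x^*$ satisfies $\nabla\psi(x^*)=V^\top F(x^*)=0$ for all $V\in\partial F(x^*)$.*

*Proof.* If $F_i(x^*)\ne0$, the $i$th row of every $V\in\partial F(x^*)$ is $\nabla F_i(x^*)^\top$. If $F_i(x^*)=0$, then $F_i(y)^2=O(\|y-x^*\|^2)$. Thus $\nabla\psi(x^*)$ and $V^\top F(x^*)$ both equal the sum of $F_i(x^*)\nabla F_i(x^*)$ over the indices with $F_i(x^*)\neq0$. Apply Theorem 3.1. □

## 4. Local Cubic Convergence

**Assumption 4.1.** The point $x^*$ is an accumulation point of $\{x_k\}$, and every matrix in $\partial F(x^*)$ is nonsingular.

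By compactness, all matrices sufficiently close to $\partial F(x^*)$ then have uniformly bounded inverses. Write $e_k=\|x_k-x^*\|$, and let $z_k$ be the trial point for $t=1$:
$$w_k=x_k-H_kF(x_k),\qquad z_k=w_k-H_kF(w_k).$$
Below, $O$ and $o$ refer to $e_k\to0$, uniformly in $k$. Convergence of the whole sequence is not presupposed. Note that $F(x^*)=0$ implies $\lambda_k=O(e_k)$, because $p_2\ge1$.

**Lemma 4.1.** *Under Assumption 4.1, suppose that $F(x^*)=0$ and $\|z_k-x^*\|=o(e_k)$. Then $x_k\to x^*$, and $x_{k+1}=z_k$ for all large $k$.*

*Proof.* Since $F(x_k)=W(x^*,x_k)(x_k-x^*)$, (2.2) gives $e_k=O(\|F(x_k)\|)$. Therefore
$$\|F(z_k)\|=O(\|z_k-x^*\|)=o(\|F(x_k)\|).$$
It follows that $\psi(z_k)+\gamma\psi_k^2=o(\psi_k)$, so $t=1$ satisfies (2.3) when $e_k$ is small. Thus there is $\delta>0$ such that $e_k<\delta$ implies $x_{k+1}=z_k$ and $e_{k+1}\le e_k/2$. Some $e_k$ is smaller than $\delta$, and induction finishes the proof. □

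For completeness, we first recover [8, Theorem 4.1] by the standard semismooth estimate of [9]. This result is not used later.

**Theorem 4.1.** *Under Assumption 4.1, suppose that each $F_i$ is continuously differentiable outside its zero set and that $F$ is semismooth at $x^*$. Then $F(x^*)=0$, $x_k\to x^*$ and $e_{k+1}=o(e_k)$. If $F$ is strongly semismooth at $x^*$, then $e_{k+1}=O(e_k^2)$.*

*Proof.* Corollary 3.1 and nonsingularity give $F(x^*)=0$. For small $e_k$, the matrices $G_k^{-1}$ and $H_k$ are bounded, since $\|G_k^{-1}\|\le\|V_k^{-1}\|^2$. As $I-H_kV_k=\lambda_kG_k^{-1}$,
$$w_k-x^*=\lambda_kG_k^{-1}(x_k-x^*)-H_k\big[F(x_k)-V_k(x_k-x^*)\big].$$
This is $o(e_k)$, and it is $O(e_k^2)$ in the strongly semismooth case. Moreover, $z_k-x^*=w_k-x^*-H_kF(w_k)=O(\|w_k-x^*\|)$. Apply Lemma 4.1. □

We now turn to the cubic rate. Hypothesis (H4) means that there are an open ball $N$ centered at $x^*$ and a constant $M>0$ such that
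$$\partial F(x')\subset\partial F(x)+M\|x'-x\|\mathbf B\qquad\text{for all }x,x'\in N. \tag{4.1}$$

**Lemma 4.2.** *If $F$ is semismooth at $x^*$ and (4.1) holds, then $\partial F(x^*)$ consists of a single matrix $J$. For all $y\in N$ and $V\in\partial F(y)$,*
$$\|V-J\|\le M\|y-x^*\|,\qquad \|W(x^*,y)-J\|\le M\|y-x^*\|. \tag{4.2}$$

*Proof.* Fix $U\in\partial F(x^*)$ and $h\in\mathbf R^n$. By (4.1), there are $U_t\in\partial F(x^*+th)$ with $U_t\to U$ as $t\downarrow0$. Semismoothness gives
$$\frac{F(x^*+th)-F(x^*)}{t}=U_th+o(1)\longrightarrow Uh .$$
The left side does not depend on $U$, and $h$ is arbitrary, so $\partial F(x^*)$ is a singleton. The first bound in (4.2) is (4.1) with $x=x^*$. The second follows by taking convex combinations. □

**Theorem 4.2.** *Under Assumption 4.1, suppose that $F$ is semismooth at $x^*$ and that (4.1) holds. Then $F(x^*)=0$, the whole sequence converges to $x^*$, and*
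$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^3).$$

*Proof.* By Lemma 4.2, $\partial F(x^*)=\{J\}$. Theorem 3.1 gives $J^\top F(x^*)=0$, so $F(x^*)=0$.

The map $(V,\lambda)\mapsto(V^\top V+\lambda I)^{-1}V^\top$ is smooth near $(J,0)$ and takes the value $J^{-1}$ at that point. Since $V_k=J+O(e_k)$ and $\lambda_k=O(e_k)$, we have
$$H_k=J^{-1}+O(e_k).$$
Together with (2.1) and (4.2), this yields a constant $C$ such that, whenever $e_k$ is small and $\|y-x^*\|\le e_k$,
$$\|y-H_kF(y)-x^*\|=\big\|\big(I-H_kW(x^*,y)\big)(y-x^*)\big\|\le Ce_k\|y-x^*\|. \tag{4.3}$$
Taking $y=x_k$ gives $\|w_k-x^*\|\le Ce_k^2$, which is at most $e_k$ for small $e_k$. Taking $y=w_k$ then gives $\|z_k-x^*\|\le C^2e_k^3$. Lemma 4.1 completes the proof. □

**Remark 4.1.** (i) Hypotheses (H1)–(H4) imply those of Theorem 4.2, so it contains [8, Theorem 4.2].

(ii) If $F$ is semismooth throughout $N$, as it is under (H1), then Lemma 4.2 applies at every point of $N$. By (2.1) and (4.1), $F$ is then differentiable on $N$ with a Lipschitz continuous Jacobian. Thus the hypotheses of [8, Theorem 4.2] allow nonsmoothness only away from $x^*$.

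(iii) The exponent 3 cannot be increased in general. For $n=1$, $F(x)=x$ and $p_2=1$, we have $z_k=\big(\lambda_k/(1+\lambda_k)\big)^2x_k\sim p_1^2x_k^3$.

## 5. Application to the Absolute Value Equation

Let $A\in\mathbf R^{n\times n}$ and $b\in\mathbf R^n$, and consider
$$F(x)=Ax-|x|-b=0, \tag{5.1}$$
where the absolute value is taken componentwise. The component $F_i$ is not differentiable at any point whose $i$th coordinate is zero. Hypothesis (H1) would require $F_i$ to vanish on that whole hyperplane for every $i$, so it holds only when $A$ is diagonal and $b=0$. Theorem 4.2 avoids this restriction.

**Corollary 5.1.** *Apply TS-GNM to (5.1). Suppose that $\{x_k\}$ has an accumulation point $x^*$ with no zero component and that $A-\operatorname{diag}(\operatorname{sign}x^*)$ is nonsingular. Then $x^*$ solves (5.1), $x_k\to x^*$ and $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^3)$.*

*Proof.* Near $x^*$, the function $F$ is affine with Jacobian $A-\operatorname{diag}(\operatorname{sign}x^*)$. Hence all hypotheses of Theorem 4.2 hold. □

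## 6. Conclusions

At a semismooth accumulation point, a locally Lipschitz continuous generalized Jacobian reduces to one matrix. When this matrix is nonsingular, the line search forces the point to be a solution, and two applications of (4.3) give the cubic rate of TS-GNM. This proves the theorem of Peng and Tang without passing through quadratic convergence and with fewer hypotheses.
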